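# Learning Switching Concepts from Any Query-Learnable Class

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary holds $k$ unknown concepts, chooses the examples, and changes at will the concept that labels them. Blum and Chalasani showed that for two monotone disjunctions, a learner with membership queries need pay only a constant number of mistakes and queries per switch.

We prove that a constant suffices for *every* class learnable in polynomial time from membership and equivalence queries, and for any number of concepts. Against $s$ switches, our algorithm makes at most $(1+\epsilon)s$ mistakes and $(3k+\epsilon)s$ queries, plus an additive term. The additive term and the time per round are polynomial in all parameters, including $k$. For two concepts we lower the total cost per switch to $2+\epsilon$.

If one-way functions exist, no polynomial-time method of this generality can pay less than $k^2/(2k-2)$ per switch. Thus the linear dependence on $k$ is optimal, and so is the constant 2. Under the same assumption, randomization is necessary.

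## 1 INTRODUCTION

Algorithms that learn by asking questions usually depend on all the answers coming from one source. Suppose, however, that we wish to infer the automaton behind a network service, and that our connection is moved without notice among a few servers running different versions. A single version may take thousands of queries to learn, while a connection lasts for a few dozen. We would like to pay for learning each version, and beyond that to pay very little for each move.

Blum and Chalasani [BC92] formalized such situations in their *strong adversary* model. A learner is $\rho$-competitive if its mistakes plus queries total at most $\rho$ per switch, plus a fixed polynomial. Their Theorem 3 gives a 1-competitive algorithm for two monotone disjunctions. That algorithm reads a disjunction off the examples with one or two variables set, so it is tied to the class. For a general class learnable with $M$ queries, one can restart the learner whenever it breaks down. This costs up to $M+1$ per switch, the full price of learning a concept again.

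Later work has treated several related problems. Auer and Warmuth [AW98] track a changing disjunction at a cost that grows with the number of literals changed. Bousquet and Warmuth [BW02] exploit the return of old targets, but keep a weight for each candidate concept, which takes exponential time for the classes considered here. Herbster, Pasteris and Tse [HPT20] prove regret bounds of this kind for kernel classes. Emamjomeh-Zadeh et al. [EKMS20] study shifting targets under equivalence-style feedback, and Ferreira et al. [FHS22] update a learned automaton at known change points. In work on malicious membership queries [AKST97, BBK08] there is a single target, equivalence queries are answered reliably, and the overhead may be polynomial in the amount of corruption. To our knowledge, no earlier polynomial-time method for general query-learnable classes has a cost per switch independent of the size of the concepts, even for two targets.

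We give such a method in Section 3. For any class learnable in polynomial time from membership and equivalence queries, it is $(3k+1+\epsilon)$-competitive against $k$ targets, and only $1+\epsilon$ of this cost consists of mistakes. The result covers finite automata [Ang87], monotone DNF [Ang88], Horn formulas [AFP92], decision trees [Bsh95], and halfspaces over the Boolean cube [MT94]. We assume nothing about how different the targets are or how often each is used, and $k$ need not be known. Section 4 gives ratio $2+\epsilon$ for two targets.

In Section 5 we prove a lower bound of $k^2/(2k-2)$, assuming one-way functions. The best ratio available for all query-learnable classes is therefore $\Theta(k)$, and for two targets its infimum is exactly 2. For two monotone disjunctions the ratio 1 of [BC92] remains better than ours. The lower bound shows that it cannot be extended to all classes.

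Several ingredients are borrowed. From [BC92] we take the ideas of randomizing queries, of querying just after a mistake, and of using one observation to identify the concept likely to label the next. We separate targets with a tree like the one that Kearns and Vazirani [KV94] use to separate states of an automaton. We select queries with a bandit algorithm of Auer et al. [ACFS02]. Voting over repeated queries appears in [Sak91], and storing a pseudorandom key at special points is a standard device in separations between learning models (see, e.g., [Fel09]).

## 2 NOTATION AND DEFINITIONS

A concept is a Boolean function on a set $X$ of strings. The parameter $n$ bounds the size of the targets and the length of the examples presented. A concept $c$ *satisfies* the labeled example $(x,y)$ if $c(x)=y$. The *opposite* of $(x,y)$ is $(x,1-y)$.

An *exact learner* $A$ is a deterministic algorithm that asks membership and equivalence queries. Its hypotheses must be evaluable in polynomial time but need not lie in the class. We regard each answer, whether a label or a counterexample, as a labeled example. A correct hypothesis receives no answer.

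A class $\mathcal C$ is *query-learnable* if there are an exact learner $A$ and a polynomial $M=M(n)$ with the following property. Whenever some $c\in\mathcal C$ satisfies all the answers so far, there have been at most $M$ of them, and $A$ produces its next query within a fixed polynomial time. A copy of $A$ *crashes* if it receives $M+1$ answers or does not produce a query in time. Thus

$$\text{no concept in }\mathcal C\text{ satisfies all the answers given to a crashed copy.}\tag{1}$$

In the strong adversary model, the adversary fixes $k\ge2$ targets in $\mathcal C$, not necessarily distinct. At the start of each round it selects the *active* target, knowing the whole past. The learner then either makes a membership query, or requests an example of the adversary's choice and predicts its label. In both cases it is told the label under the active target. The adversary cannot switch within a round. Our upper bounds hold even if it sees all the coins tossed in earlier rounds.

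We write $s$ for the number of switches, $Q$ for the number of queries, and $L$ for the number of mistakes. The *cost* is $Q+L$. An algorithm is *$\rho$-competitive* if, with probability at least $1-\delta$, its cost is at all times at most $\rho s+p$. Here $p$ is polynomial in $n$, $k$ and $\log(1/\delta)$, and also in $1/\epsilon$ when $\rho$ involves a parameter $\epsilon\in(0,1]$.

Besides Chernoff bounds, we use two published results.

**The Hoeffding–Azuma inequality.** Suppose each of $N$ random variables lies in a fixed interval of length $w$ and has mean at most 0 given the past. Then the probability that some partial sum reaches $t>0$ is at most $\exp(-2t^2/(Nw^2))$.

**The algorithm Exp3.P** [ACFS02; BC12, Chapter 3]. In each of $B$ steps, an opponent who knows the past assigns rewards in $[0,1]$ to $K$ arms. The algorithm then draws one arm and sees only its reward. Given $B$ and $\eta$, Exp3.P runs in polynomial time, and with probability at least $1-\eta$ no arm's total reward exceeds the algorithm's by more than $O(\sqrt{KB\ln(KB/\eta)})$.

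Both of our algorithms run in *epochs*. An epoch is completed at the moment its cost reaches a budget $B$, and the next one starts from scratch. Correct predictions are free, so an epoch may last forever. Each analysis will classify completed epochs as *good* or *bad*.

**Lemma 1** *Suppose each epoch, given all that precedes it, has probability at most $\gamma$ of being completed and bad. Then with probability at least $1-\delta$, for every $e$, at most $2\gamma e+\log_2(1/\delta)$ of the first $e$ epochs are bad. In that case, whenever the total cost is $C$, the cost incurred outside good epochs is at most $2\gamma C+p_0$, where $p_0=B(1+\log_2(1/\delta))$.*

**Proof:** Let $b_e$ count the bad epochs among the first $e$. The sequence $2^{b_e}(1+\gamma)^{-e}$ is a nonnegative supermartingale starting at 1, so the probability that it ever exceeds $1/\delta$ is at most $\delta$. Since $\log_2(1+\gamma)\le2\gamma$, the first claim follows. For the second, at most $C/B$ epochs are complete, and the current one has cost at most $B$. ■

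## 3 LEARNING SWITCHES AMONG $k$ CONCEPTS

Call a list of labeled examples *genuine* if a single target satisfies all of it. The difficulty is that a list of observed labels need not be genuine, since the adversary may have switched while we collected it.

A short list can be tested. If it has at most $k$ members and is not genuine, then querying a random member contradicts it with probability at least $1/k$, whichever target is active. So a list that is contradicted less often can be trusted. If instead we keep contradicting labels that we have just observed, then each contradiction proves a switch, and the switches pay for the test.

The transcript of $A$ is too long to test at this rate. We therefore sort the targets with a decision tree of at most $k$ leaves, and run a copy of $A$ at each leaf. We test only the path to a leaf together with one new labeled example.

One problem remains. A leaf may hold several targets, one of which causes mistakes on ever-changing examples, and we cannot afford to test them all. We keep a sparse random sample of the mistakes, and let a bandit algorithm look for a sampled label that the active target repeats. The sample is large, but each target needs only one of its members, so the search takes about $k$ queries on average.

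### 3.1 THE ALGORITHM

For a sufficiently large absolute constant $K_0$, let

$$\gamma=\frac{\epsilon}{32k},\qquad J=2k(M+2),\qquad R=\Big\lceil K_0\frac{kJ}{\gamma}\ln\frac{kJ}{\gamma}\Big\rceil,$$

$$B=R^4,\qquad q=\frac1{2R^3},\qquad \Theta=kR^2\lceil\ln R\rceil .$$

Each internal node of the tree holds a point of $X$ and has one child for each label. The path to a leaf $\ell$ thus gives a list $\pi(\ell)$ of at most $k-1$ labeled examples. Each leaf has its own copy of $A$ and a list $W(\ell)$ of the answers given to that copy.

Each leaf also has a current *task*. A task has a table of $R$ slots, each of which has a score, initially 0, and may hold a labeled example called a *candidate*. Slots are filled in order and never overwritten. The state of the leaf's copy of $A$ determines the kind of task.

- *Query task:* $A$ asks for the label of $z$. The candidates are $(z,0)$ and $(z,1)$.
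- *Prediction task:* $A$ proposes a hypothesis $h$. The table starts empty.
- *Repair task:* $A$ has crashed. The candidates are the opposites of the members of $W(\ell)$.

A task runs its own copy of Exp3.P, with horizon $B$, confidence parameter $\eta=R^{-2}$, and $R+k$ arms. Each arm *names* a labeled example or nothing.

- There are $R$ *slot arms*, which name the contents of the slots.
- There are $k-1$ *path arms*. The $i$th names the opposite of the $i$th member of $\pi(\ell)$, if there is one.
- There is one *mistake arm*. In a prediction task it names the opposite of the labeled example from Step 2 of the current phase. In other tasks it names nothing.

The table, scores and bandit persist from phase to phase until the task ends.

**Algorithm** Tree-Learn (one epoch):

*Begin with a single leaf. Repeat the following phase, stopping as soon as the cost reaches $B$.*

1. **Sort.** Walk from the root to a leaf $\ell$ by querying the point at each node. The remaining steps use the task of $\ell$.

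2. **Predict.** In a prediction task, request examples and predict with $h$ until a mistake occurs. Let $(x,y)$ be that example with its observed label.

3. **Search.** Repeat (a) and (b) until a reward of 1 is received.

   (a) Draw an arm. If it names $(z,v)$, query $z$; the reward is 1 if the answer is $v$, and 0 otherwise. If it names nothing, make an arbitrary query; the reward is 0.

   (b) In a prediction task, toss a coin with heads probability $q$. On heads, put $(x,y)$ in the first empty slot, if there is one.

   If the rewarded arm is a path arm or the mistake arm, end the phase.

4. **Test.** Otherwise let $(z,v)$ be the candidate in the rewarded slot. Repeatedly choose a uniformly random member of $\pi(\ell)\cup\{(z,v)\}$ and query its point.

   (a) If the answer disagrees with the member's label, add $1-k$ to the slot's score and end the phase.

   (b) If it agrees, add 1 to the score. If the score is now $\Theta$, go to Step 5.

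5. **Accept.** The candidate $(z,v)$ is accepted and the task ends.

   (a) If $(z,1-v)\notin W(\ell)$, give $(z,v)$ to the leaf's copy of $A$, add it to $W(\ell)$, and start a new task.

   (b) Otherwise split $\ell$ on $z$, giving each new leaf a fresh copy of $A$ and an empty list. If this would create $k+1$ leaves, *give up* instead, and spend the rest of the budget on arbitrary queries.

The answer in Step 5(a) is always of the kind $A$ asked for. Indeed, every candidate of a prediction task disagrees with $h$, and an acceptance in a repair task always leads to Step 5(b).

At most $2k-1$ nodes are ever created. While it is a leaf, a node has at most $M+1$ query or prediction tasks and one repair task. So an epoch has fewer than $J$ tasks. Note also that $k\le J\le R$.

### 3.2 THE ANALYSIS

**Lemma 2** *The probability of giving up in an epoch is at most $1/R$.*

**Proof:** Fix a task, by its order of creation, and one of its slots. Suppose the slot receives a candidate $(z,v)$ for which $\pi(\ell)\cup\{(z,v)\}$ is not genuine. In each test query for this slot, the active target violates at least one of the at most $k$ members, and it is selected before the random member is drawn. So each change in the score lies in $[1-k,1]$ and has conditional mean at most 0. The score reaches $\Theta$ with probability at most $\exp(-2\Theta^2/(Bk^2))\le R^{-3}$.

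There are at most $JR\le R^2$ slots in all. Hence, with probability at least $1-1/R$, every accepted candidate forms a genuine list with the path to its leaf.

Suppose this holds. When Step 5(b) is reached, both $(z,0)$ and $(z,1)$ have been accepted at $\ell$, so both new paths are genuine. By induction, the paths to all leaves are genuine. No target satisfies the paths to two different leaves, so Step 5(b) never calls for $k+1$ leaves. ■

Let $\Phi$ be the number of phases begun in the epoch.

**Lemma 3** *With probability at least $1-3/R$, the number of queries made in Step 3 is at most $(k+1)\Phi+O(kJR^3\ln R)$.*

**Proof:** Call an iteration of Step 3 in a prediction task *blind* if the active target satisfies $\pi(\ell)$ and $(x,y)$, but satisfies no candidate in the table. We first show that each of the following events fails with probability at most $1/R$.

(i) *At most $R$ coins in Step 3(b) come up heads.* There are at most $B$ tosses and $qB=R/2$, so this fails with probability at most $e^{-R/6}$.

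(ii) *For every task and target, if that target is active in $u=\lceil6R^3\ln R\rceil$ blind iterations of the task, then one of the first $u$ has heads.* Whether an iteration is blind is determined before its coin is tossed. So each of the at most $Jk\le R^2$ pairs fails with probability at most $(1-q)^u\le R^{-3}$.

(iii) *In every task, no arm's total reward exceeds the bandit's by more than $O(R^3)$.* The rewards of all arms are determined by the active target and the algorithm's state, both of which are fixed before the arm is drawn. So the guarantee of Exp3.P applies, after padding the task to $B$ steps with zero rewards. It gives the bound $O(R^{5/2}\sqrt{\ln R})$, with failure probability $R^{-2}$ per task.

Assume (i)–(iii) and fix a task. By (i), every heads inserts a candidate. Once a blind iteration with target $c$ has heads, the table holds a candidate that $c$ satisfies, and $c$ has no further blind iterations. By (ii), the task has at most $ku$ blind iterations.

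Now assign at most one arm to each target $c$. If $c$ violates $\pi(\ell)$, assign the path arm of the first member it violates. Otherwise assign the first slot, if any, that ever receives a candidate satisfied by $c$. Let $G$ consist of the assigned arms and the mistake arm, so that $|G|\le k+1$.

We claim that in every iteration that is not blind, some arm of $G$ has reward 1. Let $c$ be active. If $c$ violates $\pi(\ell)$, its path arm has reward 1. If $c$ satisfies $\pi(\ell)$ and some current candidate, its slot has already been filled and has reward 1. In the remaining case, $c$ satisfies $\pi(\ell)$ and no candidate. This is impossible in a query task, and by (1) it is impossible in a repair task. So we are in a prediction task. As the iteration is not blind, $c(x)\ne y$, and the mistake arm has reward 1.

Suppose the task has $N$ iterations in $\phi$ phases. By the claim, some arm has total reward at least $(N-ku)/(k+1)$. The bandit collects at most one reward per phase, so (iii) gives

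$$N\le(k+1)\big(\phi+O(R^3)\big)+ku .$$

Summing over the tasks proves the lemma. ■

Let $S$ count the phases that end at a rewarded path arm or mistake arm, or in Step 4(a). Each such phase has seen both labels on one point, because the label it contradicts was observed in Step 1, 2 or 3 of the same phase. Phases occupy disjoint intervals of time. Therefore $S$ is at most the number of switches in the epoch.

Call a completed epoch *good* if its queries and mistakes satisfy

$$Q\le3kS+\gamma B\qquad\text{and}\qquad L\le S+\gamma B .$$

**Lemma 4** *An epoch of* Tree-Learn *is completed and bad with probability at most $\gamma$.*

**Proof:** The conclusions of Lemmas 2 and 3 hold except with probability $4/R\le\gamma$, so assume them. Every phase but the last either is counted by $S$ or ends a task. Hence $\Phi\le S+J$. A phase has at most one mistake, so $L\le S+J\le S+\gamma B$.

Step 1 makes at most $(k-1)\Phi$ queries. Each query in Step 4 adds 1 to a score, less $k$ if it disagrees. The number of these queries thus equals the sum of the final scores plus $k$ times the number of disagreements, which is at most $JR\Theta+k\Phi$. Adding the bound of Lemma 3,

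$$Q\le\big((k-1)+k+(k+1)\big)\Phi+O(kJR^3\ln R)\le3kS+O(kJR^3\ln R).$$

For $K_0$ large enough, the last term is at most $\gamma R^4=\gamma B$. ■

We can now prove the main result.

**Theorem 5** *Let $\mathcal C$ be any query-learnable class, and let a strong adversary switch among $k$ concepts of $\mathcal C$. Algorithm* Tree-Learn *takes time polynomial in $n$, $k$ and $1/\epsilon$ per round. For every $\delta\in(0,1)$, with probability at least $1-\delta$, at all times*

$$L\le(1+\epsilon)s+p,\qquad Q\le(3k+\epsilon)s+p,\qquad Q+L\le(3k+1+\epsilon)s+p,$$

*where $p=\tilde O\big((k^3M/\epsilon)^4\big)\log(2/\delta)$.*

**Proof:** The time bound holds because there are fewer than $J$ tasks in an epoch, each with polynomial-size state. Let $C=Q+L$. Summing over the good epochs and applying Lemma 1 to the rest, we get

$$L\le s+3\gamma C+p_0,\qquad Q\le3ks+3\gamma C+p_0,\qquad C\le(3k+1)s+4\gamma C+p_0 .$$

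Since $4\gamma\le1/2$, the third inequality gives $C\le2(3k+1)s+2p_0$, and so $4\gamma C\le\epsilon s+p_0$. Substituting this into the three inequalities proves the theorem with $p=2p_0$. ■

**Corollary 6** *Given $\delta$, the same bounds can be achieved without knowing $k$, with $p$ replaced by $k(p+1)$.*

**Proof:** Run Tree-Learn with guesses $k'=2,3,\dots$ in turn. The learner observes $S$, so it can count good and bad epochs. It moves to the next guess as soon as the bad epochs under the current guess exceed the bound in Lemma 1.

The calculation in Theorem 5 uses only that bound and the fact that $S$ is at most the number of switches. It is therefore valid for each guess, correct or not, until the round in which the guess is abandoned. If the guess $k$ is reached, then with probability at least $1-\delta$ it is never abandoned. Now sum over the guesses. ■

## 4 LEARNING SWITCHES BETWEEN TWO CONCEPTS

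With two targets, a single point $z$ on which they differ identifies the active one. We first find such a point. After that, to learn the label of a point $x$ under one target, we query $z$ almost all the time and hide occasional queries to $x$ among these. If the answer at $z$ changes nearly half the time or more, the adversary is paying for our queries. If not, a majority of the answers at $x$ come from the target last seen at $z$.

In this section let $\gamma=\epsilon/21$, $R=\lceil K_0(M+\gamma^{-5})\rceil$ and $B=R^4$.

**Algorithm** Pair-Learn (one epoch, stopped when the cost reaches $B$):

*Stage One.* Run $A$ directly. Answer its membership queries by querying, and its equivalence queries by predicting until a mistake occurs. If it crashes, query uniformly random members of its list of answers until one is contradicted. Call that point $z$.

Both labels have now been seen at $z$. For $b\in\{0,1\}$, let $c_b$ be the target with $c_b(z)=b$.

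*Stage Two.* Start fresh copies $A_0$ and $A_1$ of $A$. Each side $b$ has at most one *pending* point. Whenever $A_b$ asks a membership query, its point becomes pending. If either copy crashes, give up as before. Repeat the following, where $b$ is the latest answer at $z$ when the step begins.

1. **Prediction step** (side $b$ has no pending point). Predict with the hypothesis of $A_b$ until a mistake occurs, say on $x$. Then query $z$. With probability $R^{-2}$, *select* $x$, making it pending for side $b$.

2. **Test step** (side $b$ has a pending point $x$). With probability $\gamma$, query $x$ and record the answer as a *vote*. Otherwise query $z$, and record a *flip* if the answer is $1-b$.

The test steps of each side are grouped into successive *batches* of $R$. A finished batch is *conclusive* if it has fewer than $(\frac12-2\gamma)R$ flips. At the end of a conclusive batch, $x$ ceases to be pending, and the majority vote $y$ is declared to be $c_b(x)$, with ties broken arbitrarily. The pair $(x,y)$ is given to $A_b$ if it answers a membership query of $A_b$ or contradicts its current hypothesis.

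**Lemma 7** *A given batch is conclusive and declares the wrong label with probability at most $2\exp(-\gamma^4R/2)$.*

**Proof:** Let the batch belong to side $b$. Let $U$ count its steps in which $c_b$ is not active, let $F$ count its flips, and let $D$ be the number of votes for $c_b(x)$ minus the number against.

When $c_b$ is active, a step has no flip and adds $\gamma$ to $D$ in expectation. Otherwise it has a flip with probability $1-\gamma$, and adds at least $-\gamma$ to $D$ in expectation. By Hoeffding–Azuma, except with the stated probability,

$$F>(1-\gamma)U-\gamma^2R\qquad\text{and}\qquad D>\gamma(R-2U)-\gamma^2R .$$

If the batch is conclusive, the first inequality gives

$$(1-\gamma)U<(\tfrac12-2\gamma+\gamma^2)R\le(1-\gamma)(\tfrac12-\gamma)R .$$

Then $R-2U>2\gamma R$, and the second inequality gives $D>0$. ■

**Theorem 8** *For two targets from any query-learnable class,* Pair-Learn *is $(2+\epsilon)$-competitive and takes polynomial time per round.*

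**Proof:** Call a finished prediction step of side $b$ *honest* if $c_b$ was active at the mistake, and *dishonest* otherwise. For large $K_0$, each of the following fails in an epoch with probability at most $1/R$.

(i) *Stage One costs at most $M+1+R^2$.* By (1), each query after the crash finds a contradiction with probability at least $1/(M+1)\ge1/R$.

(ii) *Every declared label is correct.* This follows from Lemma 7, since there are at most $R^4$ batches and $\gamma^4R\ge R^{1/5}$.

(iii) *At most $2R^2$ points are selected.* This is a Chernoff bound.

(iv) *If there are $R^3$ honest steps, then at least $R/2$ of the first $R^3$ select their point.* This is also a Chernoff bound, as honesty is determined before the selection.

Assume (i)–(iv). By (ii), $c_b$ satisfies every answer given to $A_b$, so neither copy crashes and each receives at most $M$ answers. A point selected in an honest step is a true counterexample, and it is given to $A_b$ unless it is still pending when the epoch ends. So at most $2M+2<R/2$ honest steps select their point. By (iv), there are fewer than $R^3$ honest steps.

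By (iii), at most $2M+2R^2$ batches are conclusive, and at most two batches are unfinished. These batches, the honest steps, any unfinished step and Stage One together cost $O(R^3)$.

The remaining cost comes from dishonest steps and inconclusive batches. A dishonest step costs 2. An inconclusive batch with $F$ flips costs $R\le2F+4\gamma R$. Each flip and each dishonest step ends with a query to $z$, and implies a switch since the previous query to $z$. These switches are therefore distinct. So a completed epoch containing $s'$ switches satisfies

$$B\le2s'+4\gamma B+O(R^3)\le2s'+5\gamma B .$$

Call an epoch good if $B\le 2s'+5\gamma B$. Since $4/R\le\gamma$, Lemma 1 applies, and the total cost satisfies $C\le2s+7\gamma C+p_0$. As $7\gamma=\epsilon/3$ and $2/(1-\epsilon/3)\le2+\epsilon$, we conclude that $C\le(2+\epsilon)s+2p_0$. The time bound is immediate from the description of the algorithm. ■

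## 5 CAN THE COST PER SWITCH BE LOWERED?

For a finite class, a learner with unlimited time needs no queries and pays only $O(\log k)$ per switch. This follows from the usual counting argument (see [BW02]). Take a prior that draws $k$ concepts and an active index uniformly, and redraws the index with probability $1/4$ after each mistake. Predict by weighted majority, updating only on mistakes. Then $2^{-L}\ge|\mathcal C|^{-k}(3/4)^L(4k)^{-s-1}$, so $L=O(k\log|\mathcal C|+(s+1)\log k)$.

A linear lower bound must therefore be computational. We assume that one-way functions exist. By [HILL99, GGM86], there is then a polynomial-time computable family $f_\kappa:\{0,1\}^n\to\{0,1\}$, with keys $\kappa\in\{0,1\}^n$, such that no probabilistic polynomial-time oracle algorithm distinguishes $f_\kappa$, for random $\kappa$, from a random function with non-negligible advantage.

Our concepts equal $f_\kappa$ on the *ordinary* points $\{0,1\}^n$, and store $\kappa$ on polynomially many additional *special* points. All targets share the same key. The adversary always presents independent, uniformly random ordinary examples, and it switches only to hide the key.

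**Lemma 9** *Run a polynomial-time learner for $T$ rounds, where $T\ge n$ is polynomial in $n$ and $\kappa$ is uniform. Suppose its special queries are answered by a polynomial-time procedure with no access to $\kappa$. Then with probability $1-o(1)$,*

$$L\ge(T-Q)/2-T^{2/3}.$$

**Proof:** The interaction can be simulated, and the inequality checked, with oracle access to $f_\kappa$. So it suffices to prove the claim for a random function. Except with probability $T^22^{-n}$, every presented example differs from all points seen before it. The prediction on such an example is wrong with conditional probability $1/2$. There are $T-Q$ predictions, and Hoeffding–Azuma completes the proof. ■

The next theorem bounds the queries alone, even when polynomially many mistakes per switch are allowed.

**Theorem 10** *If one-way functions exist, there is a query-learnable class with the following property. Fix $k\ge2$, a number $0\le\rho<k^2/(2k-2)$, a polynomial $p$, and a randomized polynomial-time learner. For all large $n$ there are $k$ targets and an adversary such that, with probability $1-o(1)$, the learner violates one of the bounds*

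$$Q\le\rho s+p(n),\qquad L\le p(n)(s+1).$$

*In particular, no polynomial-time learner is $\rho$-competitive for this class.*

**Proof:** The special points are the pairs $(j,a)$ with $1\le j\le n$ and $0\le a<n$. For $2\le k\le n$ and $0\le i<k$, the concept $c_{\kappa,k,i}$ equals $f_\kappa$ on ordinary points, and

$$c_{\kappa,k,i}(j,a)=1\iff a+\kappa_j\equiv i\pmod k .$$

Thus $\kappa_j=1-c_{\kappa,k,i}(j,i)$. An exact learner can query all special points and then try one hypothesis for each pair $(k,i)$. So the class is query-learnable.

The adversary draws $\kappa$ uniformly, uses the targets $c_{\kappa,k,0},\dots,c_{\kappa,k,k-1}$, and starts from a uniform index $i$. It changes $i$ only in response to a special query $(j,a)$ in the preceding round. Let $u=(a+\kappa_j)\bmod k$.

- If the answer was 1, so that $i=u$, it redraws $i$ uniformly.
- If the answer was 0, it sets $i=u$ with probability $1/k$, and otherwise keeps $i$.

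We claim that at the start of every round, $i$ is uniform given $\kappa$ and everything the learner has seen or tossed. Ordinary points neither reveal nor change $i$, and after an answer of 1 the claim is immediate. Given an answer of 0, the index is uniform on the $k-1$ values other than $u$. After the adversary's move, $u$ has probability $1/k$, and each other value has probability $(1-1/k)/(k-1)=1/k$. This proves the claim.

The answers to special queries are therefore distributed as independent coins of bias $1/k$, whatever $\kappa$ is. Hence Lemma 9 applies. We may assume that $p$ has positive integer coefficients, and we take $T=(np(n))^4$.

Suppose there are $Q'\le Q$ special queries, of which $H$ are answered 1. Apply Hoeffding–Azuma once to the answers and once to the adversary's moves. With probability $1-o(1)$,

$$H\le\frac{Q'}k+T^{2/3}\qquad\text{and}\qquad s\le\Big(1-\frac1k\Big)H+\frac{Q'-H}k+T^{2/3}.$$

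Together these give $s\le\theta Q+2T^{2/3}$, where $\theta=(2k-2)/k^2$.

Suppose the learner also meets both bounds of the theorem at time $T$. Since $\rho\theta<1$ and $p(n)\le T^{1/4}$, the first bound forces $Q=O(T^{2/3})$. Since $s\le Q$, the second then forces $L=O(T^{11/12})$. For large $n$ this contradicts the inequality of Lemma 9. So both bounds hold with probability only $o(1)$, and by averaging the same is true for some fixed $\kappa$. ■

For $k=2$ the threshold is 2, which matches Theorem 8. For every $k$, it is within a factor of 6 of the value $3k+1$ in Theorem 5.

Our algorithms depend on the adversary being unable to foresee the next query. This dependence cannot be removed.

**Theorem 11** *If one-way functions exist, there is a query-learnable class, with key length $n$, for which no deterministic polynomial-time learner is $(n/2)$-competitive, even against two targets.*

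We prove this in the appendix.

## 6 REMARKS AND OPEN PROBLEMS

For $k\ge3$ we have located the best general ratio only between $k^2/(2k-2)$ and $3k+1$. Its exact value is open. Our additive terms are large polynomials, which we have not tried to optimize.

The hard classes of Section 5 are artificial, and particular classes may admit smaller ratios, as two monotone disjunctions do. It would be interesting to know whether $o(k)$ is possible for finite automata or decision trees.

The hard classes also need membership queries even when there are no switches. Is the ratio $o(k)$ achievable in polynomial time for every class learnable from equivalence queries alone?

## APPENDIX

**Proof of Theorem 11:** The special points are the triples $(b,j,a)$ with $b\in\{0,1\}$ and $1\le j,a\le n$. The $n$ points with given $b$ and $j$ form *row* $(b,j)$. A concept is specified by a bit $b$ and an arbitrary labeling of the special points. On ordinary points it equals $f_\kappa$, where $\kappa_j$ is the parity of the labels in row $(b,j)$. The class is learnable with $2n^2$ membership queries and two equivalence queries.

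Independently draw a uniform key $\kappa$, a uniform labeling $w$ of the special points, and one uniformly random *marked* point in each row. For $b\in\{0,1\}$, the target $c_b$ has bit $b$. Its labeling is $w$, except that for each $j$ the marked point of row $(b,j)$ is flipped if this is needed to make the row's parity $\kappa_j$. Both targets then equal $f_\kappa$ on ordinary points. At every special point at least one target agrees with $w$, and at unmarked points both do.

The learner is deterministic, so the adversary knows its next move. The adversary switches exactly when that move is a special query on which the active target disagrees with $w$. All special queries are thus answered according to $w$, and Lemma 9 applies.

Given a polynomial $p$ with positive integer coefficients, take $T=np(n)$ and $n$ large. Fix $\kappa$, $w$ and the examples so that $L\ge(T-Q)/2-T^{2/3}$. These choices determine everything the learner sees and does, regardless of the marks.

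A switch occurs only at a query to a marked point, and each special point is marked with probability $1/n$. So some choice of marks gives $s\le Q/n$. For that choice,

$$Q+L-\frac n2\,s\ \ge\ \frac Q2+L\ \ge\ \frac T2-T^{2/3}\ >\ p(n).$$

Hence the learner is not $(n/2)$-competitive. ■
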